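# How Much Knowledge Can AI Crowd Out? Sharp Bounds and Unraveling in Digital Public Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When AI takes routine questions off a public platform, it also takes away occasions for experts to contribute. We determine how large the resulting loss can be in the baseline model of Sun (2026). We assume a bounded posting elasticity and a question mix that does not shift against novel problems. For the best AI equilibrium, we find the exact worst-case loss of resolution and, whenever resolution can fall, of knowledge creation. The bound is read off the Lorenz curve of pre-AI answers, and it has a cliff. Suppose the platform is uncongested, the posting-cost distribution is concave, outside options do not change, and the ablest contributor answers at most 4/3 as often as the average one. Diverting routine questions that make up 25 percent of traffic then leaves at least 4/9 of creation. At 26 percent, no positive fraction is guaranteed. We construct economies, with at most one active equilibrium at each stock, in which such a shock empties the archive from every initial condition. In these economies full logging preserves almost nothing, while admitting contributors by lottery restores the pre-AI path exactly.

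## 1. Introduction

Routine questions add little to a public archive, so losing them to a chatbot can seem harmless. Consider, however, a senior engineer who sets aside an hour for her firm's help channel. Most requests are easy, and the credit she earns for them justifies the hour. Occasionally a new problem arrives and she documents its solution. If the easy requests disappear, she may stop coming. New problems then go unanswered more often, fewer colleagues post them, and the next most capable engineer faces the same choice.

Sun (2026) provides a model containing each of these steps. That paper decomposes a decline in knowledge creation into a flow margin and a resolution margin. It also shows that a decline at a human-only steady state implies a smaller AI steady state. These results take the decline as given and do not bound its size. We ask what quantitative guarantee the model can support, and we construct economies showing that no better one is available.

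The question matters because diversion is uneven. Stack Overflow activity fell by about a quarter relative to comparison platforms within six months of ChatGPT's release (del Rio-Chanona, Laurentsyeva, and Wachs 2024), and the share of easy questions has since dropped sharply (Han et al. 2026). In Sun's decomposition, the direct effects of removing routine questions are favorable: it relieves congestion and enriches the question mix. We show that the induced exit can outweigh these effects by an unbounded factor.

We have three sets of results. Within a period, we bound resolution and creation from below in the best AI equilibrium, assuming a bounded posting elasticity and no adverse shift in composition. The bound covers both diversion and better outside options, on congested and uncongested platforms. Whenever it allows resolution to fall, it is sharp for every admissible distribution of answer rates. It yields closed-form thresholds beyond which nothing is guaranteed. On an uncongested platform, under further restrictions on costs and incentives, a companion upper bound shows that unraveling occurs for every admissible outside-option schedule.

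Over time, crossing the threshold can be fatal. We construct economies satisfying Sun's conditions for uniqueness and continuity in which AI diverts only routine questions and changes no outside option. The human-only archive settles at an arbitrarily large stock, while the AI archive converges to zero from every stock.

For policy, full logging of private solutions is almost useless in these economies. We find the smallest answer reward that guarantees pre-AI resolution on an uncongested platform with unequal answer rates. We also show that an admission lottery gives the same guarantee without payments, provided outside options have not risen too far.

Section 2 restates the model, and Section 3 gives the bounds. Sections 4 and 5 treat dynamics and policy. Section 6 covers related work and limitations. The appendices contain the proofs and the main construction.

## 2. Model

We use Sun's baseline, in which a question lives for one period. The environment is $e\in\{\mathrm{HO},\mathrm{AI}\}$, human-only or AI-enabled. We suppress the archive stock $K$ when it is fixed.

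### 2.1 Posting, answering, and participation

A unit mass of agents has ability $\alpha\sim\Psi$, with positive density on $[\underline\alpha,\bar\alpha]$. A share $\pi\in(0,1)$ of problems is routine (type $L$), and the rest is knowledge-enhancing (type $H$). Private resolution of type $\theta$ fails with probability $A^e_\theta\in(0,1)$.

After a failure, the agent posts if a cost drawn from the CDF $\Gamma$ is below $\sigma V_\theta$. Here $\sigma$ is the resolution probability and $V_H>V_L>0$. Posting rates, total flow, and the knowledge-enhancing share are

$$
q^e_\theta(\sigma)=A^e_\theta\Gamma(\sigma V_\theta),\qquad Q^e=\pi q^e_L+(1-\pi)q^e_H,\qquad \omega^e=\frac{(1-\pi)q_H^e}{Q^e}.
$$

A matched contributor draws a cost from $F(\cdot\mid\alpha)$ and answers if it is below

$$
c^e(\sigma)=\max\{0,\ \beta\Delta\omega^e(\sigma)+u-C(K)\}.
$$

A resolved $H$-question adds $\Delta>0$ to the archive, and contributors give this addition weight $\beta\ge0$. The private benefit of answering is $u\ge0$, and the common cost $C(K)$ is decreasing.

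Agents with ability below a cutoff $a$ contribute. The others take the outside option $w^e(\alpha)$. The pool's answer rate and an individual's surplus per match are

$$
\bar s(c,a)=\frac1{\Psi(a)}\int_{\underline\alpha}^aF(c\mid\alpha)\,d\Psi(\alpha),\qquad \Pi(\alpha,c)=\int_0^cF(y\mid\alpha)\,dy .
$$

### 2.2 Period equilibrium and accumulation

An *active equilibrium* is a pair $(\sigma,a)\in(0,1]\times(\underline\alpha,\bar\alpha]$ satisfying

$$
\sigma=\mu\,\bar s(c^e(\sigma),a),\qquad \mu=\min\{1,\Psi(a)/Q^e(\sigma)\},\tag{1}
$$

$$
\nu\,\Pi(a,c^e(\sigma))\ge w^e(a),\qquad \nu=\min\{1,Q^e(\sigma)/\Psi(a)\},\tag{2}
$$

with equality in (2) if $a<\bar\alpha$. Questions are matched with probability $\mu$ and contributors with probability $\nu$.

Creation is $h=\Delta(1-\pi)q_H^e(\sigma)\sigma$. It increases with $\sigma$, so resolution and creation rank equilibria in the same way. An active equilibrium is selected when one exists, and creation is zero otherwise. The archive follows $K_{t+1}=(1-\lambda)K_t+h^e(K_t)$, where $\lambda\in(0,1)$.

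We maintain two assumptions throughout.

**Assumption 1 (Regularity and single crossing).** $F$ is jointly continuous, with $F(0\mid\alpha)=0$, and is nondecreasing and uniformly Lipschitz in $\alpha$. $\Gamma$ is continuous, with $\Gamma(0)=0$. The outside option is continuous, nonnegative, increasing in $\alpha$, and nondecreasing in $K$. At every active equilibrium, $\nu\Pi(\alpha,c^e(\sigma))-w^e(\alpha)$ is strictly decreasing in $\alpha$.

The last requirement is Sun's single-crossing condition in integrated form. It makes the cutoff rule individually optimal, so the ablest contributors are the first to leave.

**Assumption 2 (Posting and the AI shock).**

(a) For some $\varepsilon>0$, $\Gamma(y)/y^\varepsilon$ is nonincreasing on $(0,\infty)$.

(b) $A_\theta^{\mathrm{AI}}=d_\theta A_\theta^{\mathrm{HO}}$ with $d_\theta\in(0,1]$, and $w^{\mathrm{HO}}\le w^{\mathrm{AI}}\le m\,w^{\mathrm{HO}}$ for some $m\ge1$.

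(c) Either $\beta=0$, or $d_H\ge d_L$ and $\Gamma(\sigma V_H)/\Gamma(\sigma V_L)$ is nonincreasing in $\sigma$.

Part (a) bounds the elasticity of posting by $\varepsilon$. Every concave $\Gamma$ satisfies it with $\varepsilon=1$. Part (c) ensures that $c^e(\sigma)$ is nonincreasing and that $c^{\mathrm{AI}}(\sigma)\ge c^{\mathrm{HO}}(\sigma)$. Some such restriction is needed, since all cost draws could lie above a reduced cutoff. Sun's exponential posting distribution meets both restrictions on $\Gamma$.

### 2.3 Pre-AI statistics and the size of the shock

Fix an active human-only equilibrium $(\sigma_0,a_0)$, which we call the baseline. Give its quantities the subscript $0$, and put $N_0=\Psi(a_0)$. Then $\sigma_0=\mu_0\bar s_0$ and $\mu_0Q_0=\nu_0N_0$. The platform is *uncongested* if $\mu_0=1$.

Let $\Lambda(p)$ be the share of baseline answers supplied by the least able fraction $p$ of contributors. This is the Lorenz curve of answers. Define

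$$
B(p)=\frac{\Lambda(p)}p=\frac{\bar s\big(c_0,\Psi^{-1}(pN_0)\big)}{\bar s_0},\qquad b=B(0)=\frac{F(c_0\mid\underline\alpha)}{\bar s_0}.
$$

Thus $B(p)$ is the relative answer rate of the pool that remains when the top fraction $1-p$ leaves. It is continuous and nondecreasing, with $B(1)=1$. Single crossing gives $\nu_0\Pi(\underline\alpha,c_0)>w^{\mathrm{HO}}(\underline\alpha)\ge0$, so $b>0$.

We measure the shock before resolution adjusts:

$$
d_Q=\frac{Q^{\mathrm{AI}}(\sigma_0)}{Q_0},\qquad c_1=c^{\mathrm{AI}}(\sigma_0),\qquad k=\frac{c_1}{m\,c_0},\qquad d=k\,d_Q .
$$

The share of traffic retained is $d_Q$. The factor $k$ compares the change in the return to an answer with the change in outside options. Their product $d$ is the *retention index*. If $\beta=0$ and $m=1$, then $d=d_Q$.

## 3. AI and the Worst-Case Loss

### 3.1 A sharp guarantee

If $k\ge\nu_0$, define

$$
x_*=\max\Big\{x\in[0,1]:\ \mu_0x\le B\big(\min\{1,\ d\,x^\varepsilon/\mu_0\}\big)\Big\}.\tag{3}
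$$

This number is positive because $b>0$. If $k<\nu_0$, set $x_*=0$.

**Proposition 1 (Lower bound on resolution and creation).** *If $k\ge\nu_0$, the AI economy has an active equilibrium with*

$$
\sigma\ge x_*\sigma_0,\qquad h\ge d_H\,x_*^{1+\varepsilon}\,h_0 .
$$

**Proposition 2 (The bound cannot be improved).** *Take any economy and baseline with $x_*<1$, and any $\kappa>0$. There is another economy satisfying Assumptions 1 and 2, with the same $\Psi,\pi,\beta,\Delta,u,C(K),\varepsilon,d_L,d_H$, and $m$, such that:*

*(i) $(\sigma_0,a_0)$ is its human-only equilibrium with the largest cutoff. The posted flow of each type and the answer rate of every contributor are the same as in the original baseline.*

*(ii) Every active AI equilibrium has $\sigma\le(x_*+\kappa)\sigma_0$ and $h\le(d_Hx_*^{1+\varepsilon}+\kappa)h_0$. If $k<\nu_0$, there is no active AI equilibrium.*

Equation (3) follows the feedback once around. On an uncongested platform, a fall in resolution by the factor $x$ lowers posting by at most the factor $x^\varepsilon$. The remaining questions can support a fraction $dx^\varepsilon$ of the pool, and that fraction answers at relative rate $B(dx^\varepsilon)$.

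When $\mu_0=\varepsilon=1$, $k\ge\nu_0$, and $d\le1$, the result has a graphical form. In the worst case, the pool shrinks to the last point at which the Lorenz curve meets the parabola $p^2/d$.

Congestion protects against diversion but not against outside options. If $k\ge\nu_0$ and $d\ge\mu_0$, then $x_*=1$. However, a congested platform has $\nu_0=1$. With $\beta=0$, any $m>1$ then removes the guarantee entirely.

The bound also shows when routine diversion is harmless. If $d_H=m=1$, the definitions give

$$
d=1-(1-d_Q)\,\frac{u-C(K)}{c_0}.
$$

When $u\le C(K)$, routine answers bring no net private benefit, and the best equilibrium loses nothing. When $u>C(K)$, we have $x_*<1$ on every uncongested platform with unequal answer rates.

### 3.2 The unraveling threshold

Suppose we know only that the ablest contributor answers at most $r$ times as often as the pool average, so that $\Lambda'(1)\le r$. For $0<\varepsilon\le1$ and $1<r\le1+1/\varepsilon$, put

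$$
\hat x=\frac{\varepsilon r}{1+\varepsilon},\qquad d^*=\frac{r-1}{\hat x^\varepsilon(r-\hat x)} .\tag{4}
$$

The point $\hat x\le1$ maximizes $x^\varepsilon(r-x)$, so $d^*\le1$. For $d\ge d^*$, let $x_r(d)$ be the largest $x\le1$ with $d\,x^\varepsilon(r-x)\ge r-1$. Then $x_r(d)\ge\hat x$.

**Corollary 1 (A cliff in the guarantee).** *For $\varepsilon$ and $r$ as above, consider the economies with $\mu_0=1$, $k\ge\nu_0$, $\Lambda'(1)\le r$, and a given retention index $d<1$.*

*(i) If $d\ge d^*$, Proposition 1 holds with $x_r(d)$ in place of $x_*$. No larger number works in either inequality for the whole class.*

*(ii) If $d<d^*$, then for every $\kappa>0$ the class contains an economy in which every AI equilibrium has $\sigma\le\kappa\sigma_0$ and $h\le\kappa h_0$. It can be chosen with $\beta=0$ and $m=d_H=1$.*

For $\varepsilon=1$, the largest shock that permits a guarantee is $1-d^*=\big((2-r)/r\big)^2$.

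| Ablest relative to average, $r$ | Largest shock with a guarantee | Creation guaranteed at that shock, if $d_H=1$ |
|---|---|---|
| $20/19$ | $81\%$ | $100/361$ |
| $4/3$ | $25\%$ | $4/9$ |
| $3/2$ | $1/9$ | $9/16$ |
| $2$ or more | none | n/a |

The first row covers Sun's numerical example, where $\alpha$ is uniform on $[1,2]$ and $F(c\mid\alpha)=1-e^{-(8+\alpha)c}$. Concavity in the rate $8+\alpha$ gives $F(c\mid\alpha)/F(c\mid a)\ge(8+\alpha)/(8+a)$ for $\alpha\le a$, and hence $\Lambda'(1)\le20/19$. Contributors there are nearly interchangeable, which keeps this feedback weak.

The threshold can also be stated in terms of the Gini coefficient $1-2\int_0^1\Lambda$.

**Corollary 2 (The critical Gini coefficient).** *Let $\varepsilon=\mu_0=1$, $k\ge\nu_0$, and $d<1$. Put $t=\sqrt{1-d}$ and*

$$
g(d)=\frac{(1-t)(1+2t)}{3(1+t)} .
$$

*Over economies with Gini coefficient at most $\bar g$, the infimum of best-equilibrium $\sigma/\sigma_0$ is positive if $\bar g<g(d)$ and zero if $\bar g>g(d)$.*

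The critical value is $2/9$ for a 25 percent shock. It tends to $1/3$ as the shock vanishes.

### 3.3 When unraveling is unavoidable

The examples in Proposition 2 leave contributors nearly indifferent about participating. This might appear to be a special choice, but single crossing already pushes the model toward it. No contributor's rent can exceed that of the least able one. If the least able earn little, then the able ones have rents that are small relative to their payoffs.

**Proposition 3 (Upper bound for every outside option).** *Suppose that:*

*(a) $\mu_0=1$, and no human-only equilibrium has a cutoff above $a_0$;*

*(b) $c^e(\sigma)=c_0$ for both $e$ and all $\sigma$, as when $\beta=0$;*

*(c) surplus per answer, $\Pi(\alpha,c_0)/F(c_0\mid\alpha)$, is smallest at $\underline\alpha$;*

*(d) for some $\gamma>0$, $\Gamma(y)/y^{\gamma}$ is nondecreasing on $(0,\sigma_0V_H]$.*

*If $d^\dagger>d_Q$ satisfies $B(p)\le b+(p/d^\dagger)^{1/\gamma}$ on $[0,1]$, then every active AI equilibrium has*

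$$
\frac\sigma{\sigma_0}\le\bar x\equiv\frac{b}{1-(d_Q/d^\dagger)^{1/(1+\gamma)}},\qquad \frac h{h_0}\le d_H\,\bar x^{\,1+\gamma}.
$$

Past the threshold $d^\dagger$, resolution is therefore at most a fixed multiple of the least able contributor's answer rate. Condition (c) holds when $F(c\mid\alpha)$ factors into a function of $c$ and a function of $\alpha$ on $[0,c_0]$. It also holds for Sun's exponential costs. Condition (d) bounds the posting elasticity from below.

For an uncalibrated illustration, maintain (a)–(c). Let baseline answer rates be uniform on $[0.02,0.98]$, and let posting costs be uniform on $[0,V_H]$. Then $B(p)=0.04+0.96p$, $\varepsilon=\gamma=1$, and $d^\dagger=25/24$.

Suppose AI diverts a quarter of traffic, all of it routine, and leaves outside options unchanged. The two bounds give $x_*=1/7$ and $\bar x^2<0.07$. Creation in the best equilibrium thus falls by between 93 and 98 percent, whichever admissible outside-option schedule generated the baseline.

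## 4. Archive Dynamics and Collapse

Proposition 1 gives a test for survival. Suppose AI has at most one active equilibrium at each stock and $h^{\mathrm{AI}}$ is continuous. If

$$
d_H\,x_*^{1+\varepsilon}\,h^{\mathrm{HO}}(K)\ge\lambda K\tag{5}
$$

at some $K>0$, then $h^{\mathrm{AI}}(K)\ge\lambda K$. Because $h^{\mathrm{AI}}\le\Delta$, the intermediate value theorem gives an AI steady state at or above $K$. Beyond the threshold in Corollary 1, no size of the pre-AI archive gives such protection.

**Proposition 4 (Routine diversion can empty the archive).** *Fix $0<\varepsilon\le1$, $1<r\le1+1/\varepsilon$, $0<d<d^*$, $\lambda\in(0,1)$, $K^*>1$, and $\kappa>0$. There is an economy with $\beta=0$, satisfying Assumptions 1 and 2, with the following properties.*

*(i) Each environment has at most one active equilibrium at every stock, and $h^e$ is continuous.*

*(ii) AI changes only the private resolution of routine problems. At any given $\sigma$, it multiplies posted flow by $d$.*

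*(iii) The human-only archive converges to $K^*$ from every $K_0\ge1$. At all stocks in $[1,K^*]$, creation equals $\lambda K^*$, every question is matched, and $\Lambda'(1)\le r$.*

*(iv) The AI archive satisfies $K_t\le(1-\lambda/2)^tK_0$ for every $K_0\ge0$.*

*(v) If every private solution of an $H$-problem is also logged, adding $\Delta$ to the archive, then $\limsup_tK_t\le\kappa$ under AI.*

*Parts (i), (iv), and (v) remain true if AI also multiplies outside options by any $m>1$.*

In the same economy, replace $d$ by any $d'\in[d^*,1]$. Corollary 1 and (5) then give a steady state of at least $\hat x^{1+\varepsilon}K^*$, provided that number is at least one. With $\varepsilon=1$, $r=4/3$, and $K^*\ge9/4$, one economy therefore has a steady state of at least $\tfrac49K^*$ after a 25 percent diversion, and loses its whole archive after a 26 percent diversion. With $r=2$, the fatal shock can be chosen arbitrarily small.

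The example also limits what Sun's empirical diagnostic can establish. At $K^*$, posted flow and resolution both fall, and the three identifying restrictions on matching, composition, and difficulty hold. The diagnostic correctly reports a thinner pool. It cannot be strengthened into evidence of better outside options, because none has changed.

## 5. Policy Instruments against Unraveling

Logging adds privately solved $H$-problems to the archive. In Proposition 4, the lost knowledge comes instead from problems that nobody solves any longer. A remedy must therefore act on the contributor pool.

We compare two instruments, maintaining Assumption 1 under each. Sun's answer reward replaces $u$ by $u+\zeta$ in the AI environment. An *admission lottery* makes each agent eligible to contribute with probability $\ell$, independently of ability and before time is committed. It replaces $\Psi(a)$ by $\ell\Psi(a)$ in the two matching probabilities. Everyone may still post.

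**Proposition 5 (Rewards and admission).**

*(i) Suppose $\mu_0=1$ and $b<1$, and let $\zeta\ge0$. If*

$$
\zeta\ge\frac{m\,c_0}{d_Q}-c_1,
$$

*some AI equilibrium has $\sigma\ge\sigma_0$. If this inequality fails, there is an economy with the same baseline statistics and shock in which none does.*

*(ii) Suppose $k\ge\nu_0$. With no reward and $\ell=\min\{1,d/\mu_0\}$, some AI equilibrium has $\sigma\ge\sigma_0$ and $h\ge d_Hh_0$.*

When questions become scarce, the pool may have to shrink. Voluntary exit shrinks it from the top, whereas a lottery preserves its composition. In the economy of Proposition 4, setting $\ell=d$ scales both sides of the platform equally at every stock. Equations (1) and (2) then coincide with their human-only versions. Since $d_H=1$, the lottery restores the entire human-only law of motion.

## 6. Discussion

The model, the pool-quality channel, and the observation that thinning feeds back into posting are due to Sun (2026). We add the exact worst case, its thresholds, the upper bound, and the constructions. In particular, Sun's conditions for a unique and continuous equilibrium do not by themselves limit how much a small shock is amplified.

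Koren et al. (2026) obtain amplification of AI-induced demand diversion in open-source software. Their model has Pareto quality, and entry takes place before quality is known. Acemoglu, Kong, and Ozdaglar (2026) study knowledge collapse through reduced learning effort. Our bounds concern selection among contributors who know their ability, and they need no parametric distribution.

The underlying forces are classical. Exit from the top is the unraveling of Akerlof (1970), whose uniform example has the same ratio of two between marginal and average quality. Dependence on market thickness follows Diamond (1982), and Mankiw (1986) shows that a small shock can close a market with adverse selection. Our thresholds resemble Hendren's (2013) no-trade condition in comparing a conditional mean with a benchmark at every cutoff. Random rationing that protects pool quality appears in Stiglitz and Weiss (1981). The proof of Proposition 1 compares extreme equilibria in the manner of Milgrom and Roberts (1994).

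Our guarantees concern the best equilibrium and do not exclude coordination failures when there are several. They use one-period lifetimes and random short-side matching, and the policy results do not evaluate welfare. Nor do we claim that actual platforms are at the worst case. Pang et al. (2026) find fewer posts but more replies per post in Reddit's Q&A communities, which is closer to the congested case. Proposition 3 can instead serve as a test. If its other conditions hold and resolution stays above the bound, single crossing or another feature of the model must fail.

## Appendix A. Proofs

### A.1 The inner loop

Let $H^e(\sigma,a)$ denote the right side of the resolution equation in (1).

**Lemma 1.** *For each $e$ and $a>\underline\alpha$, equation (1) has a unique solution $\xi^e(a)\in(0,1]$. This solution is continuous and nondecreasing in $a$, and it tends to zero as $a\downarrow\underline\alpha$.*

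*Let $\Phi^e(a)=\nu\Pi(a,c^e(\sigma))-w^e(a)$, evaluated at $\sigma=\xi^e(a)$. If $\Phi^e(a')\ge0$, there is an active equilibrium with $a\ge a'$ and $\sigma\ge\xi^e(a')$.*

*Proof.* Assumption 2 makes $Q^e$ positive and nondecreasing on $(0,1]$, and makes $c^e$ nonincreasing. The average $\bar s$ is nondecreasing in both arguments. Hence $H^e$ is continuous, nonincreasing in $\sigma$, and nondecreasing in $a$.

Since $c^e(\sigma_0)\ge c_0$ and $b>0$, we have $H^e(\sigma_0,a)>0$. Thus $H^e(\sigma,a)-\sigma$ is strictly decreasing in $\sigma$, positive near zero, and nonpositive at one. Its root is therefore unique, continuous, and nondecreasing in $a$. The inequality $\xi^eQ^e(\xi^e)\le\Psi(a)$ gives the limit at $\underline\alpha$.

If $\Phi^e(\bar\alpha)\ge0$, take $a=\bar\alpha$. Otherwise the continuous function $\Phi^e$ has a zero in $[a',\bar\alpha)$. ∎

This argument uses single crossing only through $b>0$. If the answering cutoff is a constant $c$, the contributor matching probability at $\xi^e(a)$ is

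$$
\nu^e(a)=\min\big\{1,\ Q^e(\bar s(c,a))/\Psi(a)\big\}.\tag{6}
$$

Indeed, if $Q^e(\bar s)\le\Psi(a)$, then $\xi^e=\bar s$. Otherwise $\xi^e<\bar s$, which requires $\mu<1$ and hence $\nu=1$.

### A.2 Proof of Proposition 1

*A pool that delivers the target.* Put $\sigma_*=x_*\sigma_0$ and $Q_*=Q^{\mathrm{AI}}(\sigma_*)$. Assumption 2 gives

$$
d_Qx_*^\varepsilon Q_0\le Q_*\le Q_0,\qquad c^{\mathrm{AI}}(\sigma_*)\ge c_1\ge c_0 .
$$

Define $a_*\le a_0$ by $\Psi(a_*)=\min\{N_0,\ kQ_*/\nu_0\}$.

If $a_*=a_0$, then $H^{\mathrm{AI}}(\sigma_*,a_*)\ge\mu_0\bar s_0\ge\sigma_*$. If $a_*<a_0$, then $k\ge\nu_0$ gives $\Psi(a_*)\ge Q_*$, so every question is matched. Using $\mu_0Q_0=\nu_0N_0$, we also have $1>\Psi(a_*)/N_0\ge dx_*^\varepsilon/\mu_0$. By (3),

$$
H^{\mathrm{AI}}(\sigma_*,a_*)\ge\bar s_0B(dx_*^\varepsilon/\mu_0)\ge\bar s_0\mu_0x_*=\sigma_* .
$$

In both cases $\xi^{\mathrm{AI}}(a_*)\ge\sigma_*$. Lemma 1 therefore supplies $a'\le a_*$ with $\xi^{\mathrm{AI}}(a')=\sigma_*$.

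*Participation.* At $(\sigma_*,a')$, we have $\nu\ge\min\{1,Q_*/\Psi(a_*)\}\ge\nu_0/k$. The function $\Pi(a',\cdot)$ is nondecreasing and convex, and it vanishes at zero. Hence

$$
\nu\,\Pi(a',c^{\mathrm{AI}}(\sigma_*))\ge\frac{\nu_0}{k}\,\frac{c_1}{c_0}\,\Pi(a',c_0)=m\nu_0\Pi(a',c_0)\ge m\,w^{\mathrm{HO}}(a')\ge w^{\mathrm{AI}}(a').\tag{7}
$$

The second inequality holds because $a'\le a_0$ contributes at the baseline. Lemma 1 now gives an equilibrium with $\sigma\ge\sigma_*$.

*Creation.* At that equilibrium, Assumption 2(a) gives

$$
\frac h{h_0}=d_H\,\frac{\sigma\,\Gamma(\sigma V_H)}{\sigma_0\Gamma(\sigma_0V_H)}\ge d_Hx_*^{1+\varepsilon}.\qquad∎
$$

### A.3 Proof of Proposition 2

*Construction.* Let $f(\alpha)=F(c_0\mid\min\{\alpha,a_0\})>0$, and let $q_{\theta0}\in(0,1)$ be the baseline posting rates. Fix $0<\tau<\min\{1,c_0\}$. Replace the posting primitives by

$$
\Gamma(y)=\min\{1,y^\varepsilon\},\quad V_L=\frac1{\sigma_0},\quad V_H=\frac{(1+\tau)^{1/\varepsilon}}{\sigma_0},\quad A^{\mathrm{HO}}_\theta=q_{\theta0},\quad A^{\mathrm{AI}}_\theta=d_\theta q_{\theta0}.
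$$

At $\sigma=x\sigma_0$, the two posting probabilities are $\min\{1,x^\varepsilon\}$ and $\min\{1,(1+\tau)x^\varepsilon\}$. The ratio of the second to the first is nonincreasing and lies in $[1,1+\tau]$. Posting is constant for $x\ge1$, and

$$
Q^e(\sigma)\le(1+\tau)\,Q^e(\sigma_0)\min\{1,x\}^\varepsilon,\qquad c_0\le c^e(\sigma)\le c^e(\sigma_0)+\beta\Delta\tau .\tag{8}
$$

Put $D=c_1+\beta\Delta+1$. Replace the cost distribution by $F(c\mid\alpha)=f(\alpha)\min\{1,c/\tau\}$ on $[0,D]$, with the remaining mass uniform on $[D,D+1]$. At every cutoff allowed by (8), the answer rate is $f(\alpha)$ and the surplus is $(c-\tau/2)f(\alpha)$. Finally, set

$$
w^{\mathrm{HO}}(\alpha)=\nu_0(c_0-\tau/2)\big[f(\alpha)+\tau f(\underline\alpha)(\Psi(\alpha)-N_0)\big],\qquad w^{\mathrm{AI}}=m\,w^{\mathrm{HO}} .
$$

The bracket is strictly increasing and at least $(1-\tau)f(\alpha)$. Assumption 2 and the regularity conditions hold. We check single crossing last.

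*The baseline.* The pair $(\sigma_0,a_0)$ satisfies (1), and satisfies (2) with equality. It has the original flows and answer rates.

For $a>a_0$, Lemma 1 gives $\xi^{\mathrm{HO}}(a)\ge\sigma_0$. Flow is then $Q_0$, the answering cutoff is $c_0$, and $\nu\le\nu_0$. Since $f(a)=f(a_0)$ and $w^{\mathrm{HO}}(a)>w^{\mathrm{HO}}(a_0)$, condition (2) fails. This proves (i).

*AI equilibria.* Take $\tau_n\to0$ and any active AI equilibria $(\sigma_n,a_n)$ of the corresponding economies. Pass to a subsequence along which $\sigma_n/\sigma_0\to x$, $\Psi(a_n)/N_0\to p$, and $\nu_n\to\nu$. Conditions (2) and (8) give

$$
\nu_n(c_1+\beta\Delta\tau_n)\ge m\nu_0(c_0-\tau_n/2)(1-\tau_n).
$$

Thus $\nu\ge\nu_0/k$. If $k<\nu_0$, this is impossible, so no active AI equilibrium exists for small $\tau$.

Suppose $k\ge\nu_0$, and write $y=\min\{1,x\}$. The inequality $\nu_n\Psi(a_n)\le Q^{\mathrm{AI}}(\sigma_n)$ and (8) give $p\le dy^\varepsilon/\mu_0$. The hypothesis $x_*<1$ forces $d<\mu_0$, so $p<1$. Equation (1) then yields

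$$
\mu_0y\le\mu_0x\le B(p)\le B(dy^\varepsilon/\mu_0).
$$

By (3), $y\le x_*<1$, so $x\le x_*$. Also $h_n/h_0\le d_H(1+\tau_n)(\sigma_n/\sigma_0)^{1+\varepsilon}$. The sequence was arbitrary. Hence, for all small $\tau$, part (ii) holds and every AI cutoff is below $a_0$.

*Single crossing.* For such $\tau$, every active equilibrium in either environment has $a\le a_0$ and equality in (2). Write $m_{\mathrm{HO}}=1$ and $m_{\mathrm{AI}}=m$. Then

$$
\nu(c-\tau/2)=w^e(a)/f(a)\le m_e\nu_0(c_0-\tau/2).
$$

The net payoff of ability $\alpha$ is therefore a nonpositive multiple of $f(\alpha)$, minus a positive multiple of $\Psi(\alpha)$, plus a constant. It is strictly decreasing. ∎

### A.4 Proof of Corollary 1

*The guarantee.* Since $\Lambda$ is convex with $\Lambda'(1)\le r$, we have $\Lambda(p)\ge1-r(1-p)$. Equivalently, $B(p)\ge r-(r-1)/p$. At $x=x_r(d)$ and $p=dx^\varepsilon$, this gives $B(p)\ge x$. Hence $x_*\ge x_r(d)$.

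*Sharpness.* For every $b,d\in(0,1)$, Appendix B gives an economy in the class with $\beta=0$, $m=d_H=1$, and $B=b+(1-b)B_r$, where $B_r$ is defined in (10). It has $x_*<1$ because $B(d)<1$.

Let $b\downarrow0$. Every limit point $x$ of $x_*$ satisfies $x\le B_r(dx^\varepsilon)$. If $d<d^*$, then (11) gives $x\le(d/d^*)^{1/\varepsilon}x$, so $x=0$.

If $d\ge d^*$ and $x\ge\hat x$, then $dx^\varepsilon$ lies on the second branch of (10). This gives $dx^\varepsilon(r-x)\ge r-1$, and so $x\le x_r(d)$. The same conclusion is immediate if $x<\hat x$.

In both cases, apply Proposition 2 with $b$ small. ∎

### A.5 Proof of Corollary 2

Choose $r=2/(1+t)$, so that $d^*=d$. The curve $\Lambda_r(p)=pB_r(p)$ equals $p^2/d$ up to $p=1-t$ and then follows its tangent to $(1,1)$. Its integral is $(1-t^3)/(3d)$, so its Gini coefficient is $g(d)$.

*Below the critical value.* We have $\Lambda(p)<p^2/d$ on $(dx_*,1]$. For $p\le d$ this follows from (3), and for $p>d$ it follows from $\Lambda(p)\le p$.

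If $dx_*<1-t$, convexity then gives $\Lambda\le\Lambda_r$ on $(dx_*,1]$. Using $\Lambda(p)\le p$ on the remaining interval, the Gini coefficient is at least $g(d)-(dx_*)^2$. Therefore

$$
dx_*\ge\min\big\{1-t,\ \sqrt{g(d)-\bar g}\big\}>0 .
$$

*Above the critical value.* By continuity, choose $d'\in(d,1)$ with $g(d')<\bar g$. Choose $r$ so that $d^*=d'$. The examples proving Corollary 1(ii) have Gini coefficient $(1-b)g(d')<\bar g$. ∎

### A.6 Proof of Proposition 3

*No entry.* Equation (6), together with $Q^{\mathrm{AI}}\le Q^{\mathrm{HO}}$ and $w^{\mathrm{AI}}\ge w^{\mathrm{HO}}$, gives $\Phi^{\mathrm{AI}}\le\Phi^{\mathrm{HO}}$. By Lemma 1, an AI cutoff above $a_0$ would imply a human-only cutoff above $a_0$. Condition (a) excludes this.

Fix an active AI equilibrium $(\sigma,a)$. Write $p=\Psi(a)/N_0\le1$ and $B=B(p)$. Then $\sigma/\sigma_0\le B\le1$.

*Small rents.* Single crossing at the baseline and $w^{\mathrm{HO}}(\underline\alpha)\ge0$ give the first inequality below. Condition (c) gives the second, and $F(c_0\mid a)\ge\bar s_0B$ gives the third:

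$$
\begin{aligned}
w^{\mathrm{HO}}(a)&\ge\nu_0\big[\Pi(a,c_0)-\Pi(\underline\alpha,c_0)\big]\\
&\ge\nu_0\Pi(a,c_0)\Big[1-\frac{F(c_0\mid\underline\alpha)}{F(c_0\mid a)}\Big]\ge\nu_0\Pi(a,c_0)\Big[1-\frac bB\Big].
\end{aligned}
$$

Participation under AI therefore requires $\nu/\nu_0\ge1-b/B$.

*Scarce questions.* Condition (d) and $\nu_0=Q_0/N_0$ give $\nu/\nu_0\le d_QB^\gamma/p$. The hypothesis on $B$ gives $p\ge d^\dagger(B-b)^\gamma$. Combining these three inequalities,

$$
d^\dagger(B-b)^\gamma\Big(1-\frac bB\Big)\le d_QB^\gamma,\qquad\text{that is,}\qquad \Big(1-\frac bB\Big)^{1+\gamma}\le\frac{d_Q}{d^\dagger}.\tag{9}
$$

Thus $B\le\bar x$. Condition (d) also gives $h/h_0\le d_H(\sigma/\sigma_0)^{1+\gamma}$. ∎

### A.7 Proof of Proposition 4

Use the economy of Appendix B. Part (ii) holds by construction when $m=1$. Lemma 2 gives part (i) and the static claims in (iii). The arguments below allow any $m\ge1$.

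*The human-only path.* On $[1,\bar K]$, the law of motion is $K_{t+1}=(1-\lambda)K_t+\lambda K^*$. This interval is invariant, and paths in it converge to $K^*$. If $K_t>\bar K$, then

$$
K^*<(1-\lambda)K_t\le K_{t+1}\le(1-\lambda)K_t+\lambda K^* .
$$

The path therefore enters $[1,\bar K]$ in finite time.

*The AI path.* Consider an active AI equilibrium at any stock, and write $B=B(a)$. Equation (13), $z\le1$, and $f(a)\ge s_0B$ give $\nu\ge1-b/B$. Equation (14) gives $\nu\le dB^\varepsilon/a$, and (11) gives $a\ge d^*(B-b)^\varepsilon$. The calculation in (9) yields

$$
\frac\sigma{s_0}\le B\le\frac b{1-(d/d^*)^{1/(1+\varepsilon)}} .
$$

This bound does not depend on $K$, $m$, or $A$. By (12), we can choose $b$ so small that $h^{\mathrm{AI}}\le\lambda/6$ everywhere. Creation is zero for $K\le1/3$. Hence $h^{\mathrm{AI}}(K)\le\lambda K/2$ for all $K$, which proves (iv).

*Logging.* As in Sun's conversion policy, logging leaves within-period choices unchanged. It adds $\Delta(1-\pi)(1-A)$ in each period. Therefore

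$$
\limsup_tK_t\le\frac{2\Delta(1-\pi)(1-A)}\lambda=\frac{2K^*(1-A)}{A\,s_0^{1+\varepsilon}} .
$$

This is at most $\kappa$ when $A$ is close to one. ∎

### A.8 Proof of Proposition 5

*Rewards.* A reward replaces $c_1$ by $c_1+\zeta$ and keeps $c^{\mathrm{AI}}$ nonincreasing. It also preserves (8). The proofs of Propositions 1 and 2 thus apply with $k=(c_1+\zeta)/(mc_0)$.

The stated inequality is equivalent to $d\ge1$. If it holds, then $k\ge1\ge\nu_0$ and $x_*=1$. If it fails, then $B(d)<1$ because $b<1$, so $x_*<1$ and Proposition 2 applies.

*The lottery.* Lemma 1 holds unchanged with contributor mass $\ell\Psi(a)$. At $(\sigma_0,a_0)$, a question is matched with probability $\min\{1,\ell N_0/(d_QQ_0)\}$. If $\ell=1$, this is at least $\mu_0$. If $\ell=d/\mu_0$, it equals $\min\{1,k/\nu_0\}=1$.

Since $c_1\ge c_0$, it follows that $\xi^{\mathrm{AI}}(a_0)\ge\sigma_0$. Choose $a'\le a_0$ with $\xi^{\mathrm{AI}}(a')=\sigma_0$. At that point,

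$$
\nu\ge\min\{1,\ d_QQ_0/(\ell N_0)\}\ge\nu_0/k .
$$

Inequality (7), with $\sigma_*=\sigma_0$, and Lemma 1 give an equilibrium with $\sigma\ge\sigma_0$. Its creation is at least $d_Hh_0$. ∎

## Appendix B. Parametric Example

### B.1 The extremal Lorenz curve

Fix $0<\varepsilon\le1$ and $1<r\le1+1/\varepsilon$. Take $\hat x$ and $d^*$ from (4), and put $\hat p=d^*\hat x^\varepsilon=(r-1)/(r-\hat x)\le1$. Define

$$
B_r(p)=\begin{cases}(p/d^*)^{1/\varepsilon},&0\le p\le\hat p,\\ r-(r-1)/p,&p\ge\hat p.\end{cases}\tag{10}
$$

Both branches equal $\hat x$ at $\hat p$, and $B_r(1)=1$. The derivative of $pB_r(p)$ is

$$
\varphi(p)=\min\big\{r,\ (1+1/\varepsilon)(p/d^*)^{1/\varepsilon}\big\},
$$

which is nondecreasing and Lipschitz.

The elasticity of $B_r$ is $\varphi/B_r-1$. It equals $1/\varepsilon$ on the first branch and is at most $r/\hat x-1=1/\varepsilon$ on the second. Consequently

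$$
B_r(p)\le(p/d^*)^{1/\varepsilon}\quad\text{for all }p\ge0 .\tag{11}
$$

For $b\in(0,1)$, put $B=b+(1-b)B_r$. Its elasticity is also at most $1/\varepsilon$, so $B(p)^\varepsilon/p$ is nonincreasing.

### B.2 Primitives

Fix $b,d,A,\lambda\in(0,1)$, $K^*>1$, and $m\ge1$. Put $s_0=1/r$ and $\bar K=K^*/(1-\lambda)$.

*Posting.* Let $\Gamma(y)=\min\{1,y^\varepsilon\}$, $V_H=1$, and $V_L=1/2$. Choose $\pi$ so that

$$
\omega_0\equiv\frac{1-\pi}{\pi2^{-\varepsilon}+1-\pi}<d .
$$

Set all private-failure rates equal to $A$, except that $A_L^{\mathrm{AI}}=A(d-\omega_0)/(1-\omega_0)$. With $N_0\equiv Q^{\mathrm{HO}}(s_0)<1$, we obtain

$$
Q^{\mathrm{HO}}(\sigma)=N_0(\sigma/s_0)^\varepsilon,\qquad Q^{\mathrm{AI}}(\sigma)=d\,Q^{\mathrm{HO}}(\sigma).
$$

Choose $\Delta$ so that $\Delta(1-\pi)As_0^{1+\varepsilon}=\lambda K^*$. In both environments, creation is then

$$
h=\lambda K^*(\sigma/s_0)^{1+\varepsilon}.\tag{12}
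$$

*Answering.* Ability is uniform on $[0,1/N_0]$, so $\Psi(a)=N_0a$. Let

$$
f(\alpha)=s_0\big[b+(1-b)\varphi(\alpha)\big]\in(0,1).
$$

Set $F(c\mid\alpha)=f(\alpha)\min\{1,c\}$ on $[0,3]$, with the remaining mass uniform on $[3,4]$. Take $\beta=0$, $u=3$, and $C(K)=4/(1+K)$.

The answering cutoff is $c(K)=\max\{0,(3K-1)/(1+K)\}<3$. Write $G(K)=\min\{1,c(K)\}$ and $I(K)=\int_0^{c(K)}\min\{1,y\}\,dy$. Then $\bar s=s_0G(K)B(a)$ and $\Pi=I(K)f(\alpha)$.

*Outside options.* Let $w^{\mathrm{AI}}=m\,w^{\mathrm{HO}}$, where

$$
w^{\mathrm{HO}}(\alpha,K)=v(K)\Big[f(\alpha)+\frac{s_0b}2(\alpha-1)\Big],\qquad
v(K)=\begin{cases}(1+K^4)/4,&K\le1,\\ I(K)+\max\{0,K-\bar K\}^2,&K\ge1.\end{cases}
$$

The bracket is positive and strictly increasing. The function $v$ is continuous, positive, increasing, and unbounded. For $K\le1$, we have $c(K)\le K$, so $I(K)\le K^2/2\le v(K)$. Hence $I\le v$ everywhere, with equality on $[1,\bar K]$.

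### B.3 Equilibrium

We use the following case of Sun (2026, Proposition 6). Suppose $\beta=0$ and the primitives are continuous. Suppose also that $\Gamma$ has a density and is positive on $(0,\infty)$, and that the answering-cost distributions have uniformly bounded densities. Finally, suppose that at each $K$, $\Phi^e$ is strictly decreasing over the cutoffs for which (1) has a positive solution. Then each stock has at most one active equilibrium, and $h^e$ is continuous on $[0,\infty)$.

**Lemma 2.** *This economy satisfies Assumptions 1 and 2. Each environment has at most one active equilibrium at each stock, and $h^e$ is continuous, with $h^e\le\lambda K^*$. For $K\in[1,\bar K]$, the human-only equilibrium is $(\sigma,a)=(s_0,1)$. It has $\mu_0=\nu_0=1$, creation $\lambda K^*$, and Lorenz curve $\Lambda(p)=pB(p)$, with $\Lambda'(1)\le r$.*

*Proof.* Write $(m_e,d_e)=(1,1)$ in the human-only environment and $(m,d)$ under AI. Put $z=I(K)/(m_ev(K))\le1$. For any $\nu\in[0,1]$,

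$$
\frac{\nu\Pi-w^e}{m_ev(K)}=-(1-z\nu)f(\alpha)-\frac{s_0b}2(\alpha-1).\tag{13}
$$

This is strictly decreasing in $\alpha$, which proves single crossing. The other parts of the two assumptions follow directly from the definitions. Expression (13) is negative for $\alpha>1$. Every active equilibrium therefore has $a\le1$ and $\sigma\le s_0$, so $h^e\le\lambda K^*$.

For $K\le1/3$, nobody answers and (1) has no positive solution. For $K>1/3$, the argument for (6) gives

$$
\nu^e(a)=\min\big\{1,\ d_e\,G(K)^\varepsilon B(a)^\varepsilon/a\big\},\tag{14}
$$

which is nonincreasing in $a$. Thus $1-z\nu^e(a)$ and $f(a)$ are both nonnegative and nondecreasing. By (13), $\Phi^e$ is strictly decreasing, and the cited result gives uniqueness and continuity.

On $[1,\bar K]$, the human-only economy has $z=G=1$. The pair $(s_0,1)$ has $Q^{\mathrm{HO}}(s_0)=\Psi(1)$, satisfies (1), and makes (13) zero at $\alpha=1$. Its Lorenz curve is $s_0^{-1}\int_0^pf=pB(p)$, whose slope is at most $b+(1-b)r\le r$. ∎
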